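# Experimental Design for Gaussian Processes via Increments: A Fourth-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how to choose $n$ noisy evaluations of a Gaussian process on $N$ points so as to minimize the expected uniform error of the prediction. For arbitrary kernels and noise levels, we determine the order of the best approximation ratio achievable in polynomial time when the budget may be enlarged by a constant factor. Our algorithm uses $30n$ evaluations and has ratio $O(1+\kappa^{1/4})$, where $\kappa=\min\{n,\log N\}/\log n$. It works by controlling the posterior variances of all increments. We prove that improving on the order $\kappa^{1/4}$ is NP-hard for every constant enlargement of the budget. The guarantee also holds against noisy linear measurements, where it is optimal without any computational assumption. Finally, we show that uncertainty sampling can lose a factor of order $\kappa^{1/2}$.

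## 1 Introduction

Deciding where to measure an unknown function is a basic task in sensor placement, computer experiments and active learning. When the prediction has to be accurate everywhere at once, the natural Bayesian criterion is the expected maximum of the absolute error. We ask how well this criterion can be optimized in polynomial time for a Gaussian process (GP) with a known but arbitrary kernel. To our knowledge this question has remained open.

Existing guarantees concern other criteria or special regimes. Greedy methods are near-optimal for mutual information [14]. They also handle the largest posterior variance [13], provided that variance reduction is submodular, which holds only for some kernels [7]. Convex relaxations, including those based on Gaussian widths [11, 23], can be rounded when the budget exceeds the dimension [1], or for some criteria an effective dimension [3, 8]. With exact data, $2n$ function values come within a factor $O(\sqrt n)$ of any $n$-dimensional approximation in the uniform norm [15]. Recent work removes this factor for the worst-case error over the unit ball of a reproducing kernel Hilbert space, which is the largest posterior standard deviation [18, 19].

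The weakness of variance-based designs is that passing from variances to the maximal error takes a union bound. This can cost a factor $\sqrt{\log N}$ on a domain of $N$ points. The maximum of a GP is governed by its increments [22], and covers for the posterior pseudo-distance replace the union bound in the confidence bounds of [6]. We use such a cover in our analysis, after choosing the design so that the posterior pseudo-distance is small on all pairs of points.

We make two contributions. The first is a polynomial-time algorithm, Increment-Design, whose ratio is $O(1+\kappa^{1/4})$ for every kernel and noise level. Its guarantee holds even against designs that observe noisy weighted averages of the function. The second is a pair of matching lower bounds: a computational one against point evaluations, and an unconditional one against weighted averages. For exact data, the comparison of function values with linear measurements under a Gaussian measure was raised in [20, Open Problem 8]. Our subject is noisy data, for which we show that no constant-factor comparison holds, and we find the exact order of the gap.

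Section 2 sets up the problem and describes the algorithm. Section 3 states the upper and lower bounds. Section 4 covers the computation of the relaxations and the comparison with uncertainty sampling. All proofs are in the appendices.

> **Algorithm 1: Increment-Design$(\phi,\eta,n,r)$**
>
> 1. Approximately minimize $w(A)$ over $A\in\mathcal A$. Let $V$ be spanned by the eigenvectors of $A$ with eigenvalue below $1/2$, and let $P$ be the orthogonal projection onto $V^\perp$.
> 2. For $x,x'\in\mathcal X\cup\{o\}$, set
> $$d(x,x')=\|P(\phi_x-\phi_{x'})\|,\qquad y_{xx'}=\frac{\phi_x-\phi_{x'}}{2d(x,x')+2\eta_r}.$$
> 3. Start with a list of $8n$ copies of the pair $(o,o)$. Throughout, $H=I+\sum y_{xx'}y_{xx'}^\top$, summed over the current list.
> 4. While some pair has $y_{xx'}^\top H^{-1}y_{xx'}>3$: append it, update $H$, and delete a listed pair minimizing $y^\top H^{-1}y$.
> 5. Let $S_1$ contain $r$ copies of each endpoint, other than $o$, of each listed pair.
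> 6. Approximately minimize $F(p)$ over $p\in\mathcal P$. Set $Q=rn\sum_xp_x\phi_x\phi_x^\top$.
> 7. Let $\lambda$ be the least number $2^jr\eta^2$, $j\ge0$, with $\operatorname{tr}\big(Q(\lambda I+Q)^{-1}\big)\le3rn$.
> 8. Let $S_2=$ Barrier-Round$(Q,\lambda,rn)$. Return the multiset union of $S_1$ and $S_2$.

> **Algorithm 2: Barrier-Round$(Q,\lambda,m)$**
>
> 1. Set $G=\lambda I+Q$ and $S=\emptyset$.
> 2. Repeat $14m$ times: replace $G$ by $G-Q/(7m)$; choose $x$ minimizing $\operatorname{tr}\big(Q(G+\phi_x\phi_x^\top)^{-1}\big)$; add $x$ to $S$ and $\phi_x\phi_x^\top$ to $G$.
> 3. Return $S$.

## 2 The Increment-Design algorithm

**Bayesian design framework.** Let $\mathcal X$ have $N\ge2$ points and let $f$ be a nonzero centered GP on $\mathcal X$. Factoring the kernel matrix gives $f(x)=\langle\phi_x,g\rangle$, where $g\sim\mathcal N(0,I_D)$ and the vectors $\phi_x$ span $\mathbb R^D$. We write $\sigma=\max_x\|\phi_x\|$.

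A design $S$ is a multiset of points. Each of its elements $x$ yields $f(x)$ plus an independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. The posterior covariance of $g$ is
$$\Gamma_S=\Big(I+\eta^{-2}\sum_{x\in S}\phi_x\phi_x^\top\Big)^{-1}.$$
For $\Gamma\succeq0$, let $W(\Gamma)=\mathbb E\max_x|\langle\phi_x,Z\rangle|$ with $Z\sim\mathcal N(0,\Gamma)$. The risk of the posterior mean $\hat f_S$, and its optimum for a budget $n\ge2$, are
$$R(S)=\mathbb E\max_{x\in\mathcal X}|f(x)-\hat f_S(x)|=W(\Gamma_S),\qquad \mathrm{OPT}_n=\min_{|S|\le n}R(S).$$

We also consider a stronger benchmark. A linear measurement returns $\sum_xa_xf(x)$ plus the same noise, for weights satisfying $\sum_x|a_x|\le1$. The smallest risk of $n$ such measurements is
$$L_n=\min_{v_1,\dots,v_n\in\operatorname{conv}\{\pm\phi_x\}}W\Big(\big(I+\eta^{-2}\textstyle\sum_iv_iv_i^\top\big)^{-1}\Big)\ \le\ \mathrm{OPT}_n .$$

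Neither benchmark decreases if we allow sequential designs or other estimators. Given the history, the posterior is Gaussian with the covariance of the realized design. By symmetry and convexity, its mean minimizes the conditional risk.

**A design algorithm via increments.** The algorithm takes an integer $r\ge1$ that scales the budget, and we write $\eta_r=\eta/\sqrt r$. It uses a dummy point $o$ with $\phi_o=0$, which is never evaluated. It combines two convex relaxations.

The first relaxation ignores the noise and retains only the fact that $n$ measurements reveal at most $n$ directions:
$$w(A)=W(AA^\top),\qquad\mathcal A=\{A:\ 0\preceq A\preceq I,\ \operatorname{tr}(I-A)\le n\}.$$
Its solution gives a target pseudo-distance $d$. Steps 2 to 5 select pairs of points until the posterior pseudo-distance is everywhere at most $4(d+\eta_r)$. The selection is a determinant exchange in the style of [9, 16], applied to normalized increments. Designs aimed at differences of features also appear in best-arm identification [21].

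The second relaxation keeps the noise and allows fractional evaluations:
$$F(p)=W(M_p^{-1}),\qquad M_p=I+\frac n{\eta^2}\sum_xp_x\phi_x\phi_x^\top,\qquad\mathcal P=\Big\{p:\ \sum_xp_x=1,\ p_x\ge\frac1{2N}\Big\}.$$
Step 7 inflates the noise until the effective dimension fits the budget. Algorithm 2 then rounds the design using the lower barrier of Batson, Spielman and Srivastava [2]. Regularized and one-sided versions of that method appear in [5] and [4].

## 3 Main results

**Guarantees on the uniform error.** We write $C,c$ for positive universal constants, and set
$$s=\min\{n,\log N\},\qquad\kappa=\frac s{\log n}.$$
As usual for spectral algorithms, the running time in Theorem 1 counts arithmetic operations and treats eigendecompositions and Gaussian sampling as exact.

**Theorem 1.** *For every kernel, every $\eta>0$ and all integers $n\ge2$, $r\ge1$, Algorithm 1 runs in time polynomial in $N$, $rn$ and $\log(2+\sigma/\eta)$. It returns a design $S$ of size at most $30rn$ such that, with probability at least $9/10$,*
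$$R(S)\le CL_n+\frac C{\sqrt r}\min\Big\{\eta\sqrt s,\ \frac{L_n^2}{\eta\sqrt{\log n}}\Big\}.$$

Bounding the minimum by the geometric mean removes the noise level.

**Corollary 1.** *On the same event,*
$$R(S)\le C\Big(1+\frac{\kappa^{1/4}}{\sqrt r}\Big)L_n\le C\Big(1+\frac{\kappa^{1/4}}{\sqrt r}\Big)\mathrm{OPT}_n.$$

With $30n$ evaluations, the ratio is therefore $O(a^{1/4})$ when $N\le n^a$ and $a\ge1$. It is $O((n/\log n)^{1/4})$ however finely the domain is discretized. Theorem 1 also gives a constant ratio whenever $\eta\le L_n/\sqrt s$ or $\eta\ge L_n/\sqrt{\log n}$, so only intermediate noise levels are difficult.

**The fourth root cannot be improved.** An algorithm is a $(B,\alpha)$-approximation if it returns a design with $|S|\le Bn$ and $R(S)\le\alpha\,\mathrm{OPT}_n$. A randomized algorithm must do so with probability at least $2/3$. In the next statement the features and the noise level are rational numbers.

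**Theorem 2.** *For every $B\ge1$ there are $a_B,c_B>0$ with the following property. For every $a\ge a_B$, no polynomial-time algorithm is a $(B,c_Ba^{1/4})$-approximation on the instances with $N\le n^a$, unless $\mathrm P=\mathrm{NP}$. The same holds for randomized algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Moreover, for every $\varepsilon>0$, no polynomial-time algorithm is a $(B,(\log N)^{1/4-\varepsilon})$-approximation on all instances, unless NP has randomized quasi-polynomial-time algorithms.*

For each fixed $B\ge30$, the approximation threshold on domains of size $n^a$ is thus $\Theta(a^{1/4})$ as $a$ grows. In particular, constant factors in both the budget and the error cannot be achieved together.

Against linear measurements the same loss occurs for statistical reasons, and here the dependence on $r$ is sharp as well. Call $(n,q)$ admissible if $n\ge4$, $q$ is a power of two dividing $n$, and $q\ge\log n$.

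**Theorem 3.** *For every admissible $(n,q)$ there is an instance with $cq\le s\le Cq$ such that, for every $r\ge1$,*
$$\mathrm{OPT}_{rn}\ge c\,\frac{\kappa^{1/4}}{\sqrt r}\,L_n.$$

These instances cover all orders of $\kappa$ from $1$ to $n/\log n$. In this range, matching the risk of $n$ noisy linear measurements up to a constant takes $\Theta(n\sqrt\kappa)$ point evaluations in the worst case.

Theorem 1 is proved in Appendix A, where $S_1$ gives the first term of the minimum and $S_2$ gives the second. The lower bounds are proved in Appendix B. They use many test points of small variance, whose maximal error is large unless most coordinates of a hidden vector are estimated well.

## 4 Practical considerations and comparisons

**Solving the relaxations efficiently.** Both objectives are expectations with no closed form, and their minima can be far smaller than $\sigma$. The following proposition, proved in Appendix C, specifies the accuracy used in Steps 1 and 6.

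**Proposition 1.** *In time polynomial in $N$ and $\log(2+\sigma/\eta_r)$, one can compute $A\in\mathcal A$ and $p\in\mathcal P$ such that, with probability at least $9/10$,*
$$w(A)\le4\min_{\mathcal A}w+3\eta_r\qquad\text{and}\qquad F(p)\le2\min_{\mathcal P}F.$$

**Comparison with uncertainty sampling.** The usual rule repeatedly evaluates a point of largest posterior variance, which is the same as greedily maximizing the information gain. Its loss can have twice the optimal exponent.

**Proposition 2.** *For every admissible $(n,q)$ there is an instance with $cq\le s\le Cq$ such that, for $1\le r\le n$, the first $rn$ points $S$ chosen by uncertainty sampling satisfy $R(S)\ge c\sqrt{\kappa/r}\ \mathrm{OPT}_n$.*

**Conclusion.** With a budget enlarged by a constant factor, the computational cost of GP design under the uniform error is a factor of order $\kappa^{1/4}$. The same factor separates noisy point evaluations from noisy linear measurements. We have not optimized the constant $30$ or the dependence of $c_B$ on $B$, and we do not determine the best ratio with exactly $n$ evaluations.

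## References

[1] Z. Allen-Zhu, Y. Li, A. Singh, Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Mathematical Programming*, 2021.

[2] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

[3] R. Camilleri, K. Jamieson, J. Katz-Samuels. High-dimensional experimental design and kernel bandits. *ICML*, 2021.

[4] A. Chkifa, M. Dolbeault. Randomized least-squares with minimal oversampling and interpolation in general spaces. *SIAM Journal on Numerical Analysis*, 2024.

[5] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016.

[6] E. Contal, C. Malherbe, N. Vayatis. Optimization for Gaussian processes via chaining. arXiv:1510.05576, 2015.

[7] A. Das, D. Kempe. Algorithms for subset selection in linear regression. *STOC*, 2008.

[8] M. Dereziński, F. Liang, M. Mahoney. Bayesian experimental design using regularized determinantal point processes. *AISTATS*, 2020.

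[9] V. Fedorov. *Theory of Optimal Experiments*. Academic Press, 1972.

[10] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[11] J. Katz-Samuels, L. Jain, Z. Karnin, K. Jamieson. An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. *NeurIPS*, 2020.

[12] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[13] A. Krause, H. B. McMahan, C. Guestrin, A. Gupta. Robust submodular observation selection. *JMLR*, 2008.

[14] A. Krause, A. Singh, C. Guestrin. Near-optimal sensor placements in Gaussian processes. *JMLR*, 2008.

[15] D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220.

[16] V. Madan, M. Singh, U. Tantipongpipat, W. Xie. Combinatorial algorithms for optimal design. *COLT*, 2019.

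[17] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

[18] S. Neumayer, K. Pozharska, T. Ullrich. Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578, 2026.

[19] S. Neumayer, T. Ullrich. A sharp bound for sampling widths in the uniform norm: kernel D-optimal designs and oversampling. arXiv:2609.15556, 2026.

[20] E. Novak, H. Woźniakowski. On the power of function values for the approximation problem in various settings. *Surveys in Approximation Theory*, 2011.

[21] M. Soare, A. Lazaric, R. Munos. Best-arm identification in linear bandits. *NIPS*, 2014.

[22] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[23] A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

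## A Proof of Theorem 1

We first compare the two relaxations with $L=L_n$, and then analyze $S_1$ and $S_2$. We use the following standard facts about finite centered Gaussian families [22]. The canonical distance between two variables is the standard deviation of their difference.

- **Monotonicity.** If $\Gamma\preceq t\Gamma'$, then $W(\Gamma)\le\sqrt t\,W(\Gamma')$. This follows by adding an independent Gaussian vector and applying Jensen's inequality.
- **Maximal inequality.** If the largest standard deviation among $Y_1,\dots,Y_m$ is $v$, then $\sqrt{2/\pi}\,v\le\mathbb E\max_i|Y_i|\le v\sqrt{2\log(2m)}$.
- **Sudakov–Fernique inequality.** If $\mathbb E(Y_i-Y_j)^2\le\mathbb E(Y'_i-Y'_j)^2$ for all $i,j$, then $\mathbb E\max_iY_i\le\mathbb E\max_iY_i'$.
- **Sudakov minoration.** If $Y_1,\dots,Y_m$ have pairwise canonical distances at least $\rho$, then $\mathbb E\max_iY_i\ge c\rho\sqrt{\log m}$.

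### A.1 Comparing the relaxations with the optimum

**Lemma 1.** *We have $\min_{\mathcal A}w\le L$ and $\min_{\mathcal P}F\le\sqrt2L$. Moreover, some subspace $V'$ of dimension at most $2n$ satisfies*
$$\rho:=\max_x\operatorname{dist}(\phi_x,V')\le\frac{CL}{\sqrt{\log n}}.$$

*Proof.* Let $v_1,\dots,v_n$ attain $L$. Let $\Gamma^\star$ be the resulting posterior covariance, $V_0$ the span of the $v_i$, and $P^\star$ the projection onto $V_0^\perp$. The matrix $\Gamma^\star$ preserves $V_0$ and is the identity on $V_0^\perp$, so $P^\star\preceq\Gamma^\star$. Since $P^\star\in\mathcal A$ and $w(P^\star)=W(P^\star)\le L$, the first claim holds.

If $v=\sum_xa_x\phi_x$ with $\sum_x|a_x|\le1$, the Cauchy–Schwarz inequality gives $vv^\top\preceq\sum_x|a_x|\phi_x\phi_x^\top$. Hence some probability vector $p^\star$ has $M_{p^\star}\succeq(\Gamma^\star)^{-1}$. The average $p$ of $p^\star$ and the uniform distribution lies in $\mathcal P$ and has $M_p\succeq M_{p^\star}/2$. This gives the second claim.

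For $i=1,\dots,n$, choose $x_i$ maximizing $\operatorname{dist}(\phi_x,V_{i-1})$ and set $V_i=V_{i-1}+\mathbb R\phi_{x_i}$. Take $V'=V_n$. Each chosen distance is at least $\rho$, so the vectors $0,P^\star\phi_{x_1},\dots,P^\star\phi_{x_n}$ are at pairwise distance at least $\rho$. Sudakov minoration yields $c\rho\sqrt{\log n}\le W(P^\star)\le L$. ∎

**Lemma 2.** *Let $Q\succeq0$ and $\lambda>0$. If $\Pi$ is the orthogonal projection onto a subspace of dimension $k$, then*
$$\operatorname{tr}\big(Q(\lambda I+Q)^{-1}\big)\le k+\lambda^{-1}\operatorname{tr}\big((I-\Pi)Q\big).$$

*Proof.* The matrix $Q(\lambda I+Q)^{-1}$ is bounded above by both $I$ and $Q/\lambda$. Use the first bound for its trace against $\Pi$ and the second for its trace against $I-\Pi$. ∎

From now on we work on the event of Proposition 1.

### A.2 Controlling all posterior increments

In Step 1, the constraint $\operatorname{tr}(I-A)\le n$ gives $\dim V\le2n$. We also have $P\preceq4A^2$, so
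$$W(P)\le2w(A)\le8L+6\eta_r.\tag{1}$$

**Lemma 3.** *Step 4 stops after at most $8n\log_2(1+\sigma^2/\eta_r^2)$ exchanges. The design $S_1$ has at most $16rn$ points, and for all $x,x'\in\mathcal X\cup\{o\}$,*
$$\|\Gamma_{S_1}^{1/2}(\phi_x-\phi_{x'})\|\le4\big(d(x,x')+\eta_r\big).\tag{2}$$

*Proof.* Appending $y$ multiplies $\det H$ by $1+y^\top H^{-1}y>4$. The list then has $8n+1$ vectors, each with $\|Py\|\le1/2$. Lemma 2 with $\lambda=1$ and $\Pi=I-P$ gives, for the updated $H$,
$$\sum_{\text{list}}y^\top H^{-1}y\le2n+\frac{8n+1}4\le\frac{8n+1}2.$$
The deletion therefore multiplies the determinant by $1-y^\top H^{-1}y\ge1/2$. So each exchange at least doubles $\det H$.

Initially $\det H=1$. Every $y$ has norm at most $\sigma/\eta_r$. Hadamard's inequality, applied to the identity plus the Gram matrix of the list, gives $\det H\le(1+\sigma^2/\eta_r^2)^{8n}$. This bounds the number of exchanges.

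Next,
$$y_{xx'}y_{xx'}^\top\preceq\frac{(\phi_x-\phi_{x'})(\phi_x-\phi_{x'})^\top}{4\eta_r^2}\preceq\frac r{2\eta^2}\big(\phi_x\phi_x^\top+\phi_{x'}\phi_{x'}^\top\big).$$
Summing over the list gives $\Gamma_{S_1}\preceq H^{-1}$. At termination, every pair thus has $y_{xx'}^\top\Gamma_{S_1}y_{xx'}\le3$. This implies (2), since $2\sqrt3\le4$. ∎

### A.3 From increments to the uniform error

Write $\Gamma=\Gamma_{S_1}$ and $Z=\Gamma^{1/2}g$. Split the posterior error process as
$$\langle\phi_x,Z\rangle=\langle P\phi_x,Z\rangle+Y_x,\qquad Y_x=\langle(I-P)\phi_x,Z\rangle.$$
Since $\Gamma\preceq I$, the expected maximum of the absolute value of the first term is $W(P\Gamma P)\le W(P)$. By (2) and the triangle inequality, the canonical distance of $Y$ satisfies
$$d_Y(x,x')\le5d(x,x')+4\eta_r.$$

Let $T$ be a maximal subset of $\mathcal X\cup\{o\}$ that contains $o$ and has all pairwise $d_Y$-distances larger than $8\eta_r$. On distinct points of $T$ we have $d_Y\le5d+d_Y/2$, that is, $d_Y\le10d$. As $Y_o=0$ and $Y$ is symmetric, the Sudakov–Fernique inequality gives
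$$\mathbb E\max_{x\in T}|Y_x|\le2\,\mathbb E\max_{x\in T}Y_x\le20\,\mathbb E\max_{x\in T}\langle P\phi_x,g\rangle\le20W(P).$$

By maximality, each $x$ has a point $\pi(x)\in T$ with $d_Y(x,\pi(x))\le8\eta_r$. Then $Y_x-Y_{\pi(x)}=\langle b_x,g\rangle$, where $\|b_x\|\le8\eta_r$ and $b_x$ lies in the subspace $\Gamma^{1/2}V$, of dimension at most $2n$. We may bound these variables either by projecting $g$ onto that subspace or by the maximal inequality. This yields
$$\mathbb E\max_{x\in\mathcal X}|Y_x-Y_{\pi(x)}|\le8\eta_r\min\big\{\sqrt{2n},\sqrt{2\log(2N)}\big\}\le16\eta_r\sqrt s.$$
Adding the three contributions, and using (1) and $s\ge\log2$, we obtain
$$R(S_1)\le21W(P)+16\eta_r\sqrt s\le CL+C\eta\sqrt{s/r}.\tag{3}$$

### A.4 Rounding the fractional design

**Lemma 4.** *Let $Q=m\sum_xp_x\phi_x\phi_x^\top$ for a probability vector $p$, and suppose that $\operatorname{tr}(Q(\lambda I+Q)^{-1})\le3m$. Then Algorithm 2 returns a design $S$ of size $14m$ with*
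$$\lambda I+\sum_{x\in S}\phi_x\phi_x^\top\succeq\tfrac12(\lambda I+Q).$$

*Proof.* We show that each round preserves the conditions $G\succ0$ and $\operatorname{tr}(QG^{-1})\le3m$, which hold initially.

Put $\delta=1/(7m)$ and $G'=G-\delta Q$. The eigenvalues $z_i$ of $G^{-1}Q$ are nonnegative and sum to at most $3m$, so $\delta z_i\le3/7$. Hence $G'\succ0$, and the eigenvalues of $G'^{-1}Q$ are $z_i'=z_i/(1-\delta z_i)\le2z_i$. Passing from $G$ to $G'$ increases the trace by
$$\sum_i(z_i'-z_i)=\delta\sum_iz_iz_i'\le\delta\sum_iz_i'^2.$$

By the Sherman–Morrison formula, adding $\phi_x\phi_x^\top$ to $G'$ decreases the trace by
$$\frac{\phi_x^\top G'^{-1}QG'^{-1}\phi_x}{1+\phi_x^\top G'^{-1}\phi_x}.$$
Under $p$, the numerator has mean $\sum_iz_i'^2/m$ and the denominator has mean $1+\sum_iz_i'/m\le7$. Some $x$ therefore achieves a decrease of at least $\delta\sum_iz_i'^2$, and both conditions are preserved.

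After $14m$ rounds, $G=\lambda I-Q+\sum_{x\in S}\phi_x\phi_x^\top\succ0$. So $\lambda I+\sum_{x\in S}\phi_x\phi_x^\top$ dominates both $Q$ and $\lambda I$, and hence their average. ∎

For the matrix $Q$ of Step 6, Lemma 2 with the subspace $V'$ of Lemma 1 gives
$$\operatorname{tr}\big(Q(\lambda I+Q)^{-1}\big)\le2n+rn\rho^2/\lambda.$$
This is at most $3rn$ once $\lambda\ge\rho^2$. Step 7 therefore returns a value with $r\eta^2\le\lambda\le\max\{r\eta^2,2\rho^2\}$. As $\rho\le\sigma$, it needs $O(\log(2+\sigma/\eta))$ doublings.

Using Lemma 4 and $M_p=I+Q/(r\eta^2)$,
$$\Gamma_{S_2}^{-1}\succeq I+\lambda^{-1}\sum_{x\in S_2}\phi_x\phi_x^\top\succeq\frac12\Big(I+\frac Q\lambda\Big)\succeq\frac{r\eta^2}{2\lambda}M_p.$$
Lemma 1 and Proposition 1 give $F(p)\le2\sqrt2L$ and $\rho\le CL/\sqrt{\log n}$. Hence
$$R(S_2)\le\sqrt{\frac{2\lambda}{r\eta^2}}\,F(p)\le CL+\frac{CL^2}{\eta\sqrt{r\log n}}.\tag{4}$$

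The union of $S_1$ and $S_2$ has at most $30rn$ points, and by monotonicity it satisfies both (3) and (4). The running time follows from Proposition 1 and the iteration bounds above. This proves Theorem 1. ∎

## B Proofs of the lower bounds

### B.1 A family of test points

Each instance below is built from independent standard Gaussian variables, which form the vector $g$. They include variables $\theta_1,\dots,\theta_u$. Given $q\le u$ and $\tau>0$, partition $\{1,\dots,u\}$ into $\lceil u/q\rceil$ blocks of size at most $q$. For each block $J$ and each $\epsilon\in\{\pm1\}^J$, the domain contains a *test point* with value
$$f(J,\epsilon)=\frac\tau{\sqrt q}\sum_{i\in J}\epsilon_i\theta_i.$$

**Lemma 5.**

*(a) Suppose that a linear estimator of $\theta$ has error covariance at most $vI$. Then its expected maximal error on the test points is at most $C\tau\sqrt{v(q+\log u)}$.*

*(b) Let $\gamma_i$ be the posterior standard deviation of $\theta_i$ under a design $S$. Then*
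$$R(S)\ge\tau\sqrt{\frac q{2\pi}}\cdot\frac1u\sum_{i=1}^u\gamma_i.$$

*(c) For every vector $b$ whose $\theta_i$-coordinate equals $1$,*
$$\gamma_i^{-2}\le\|b\|^2+\eta^{-2}\sum_{x\in S}\langle\phi_x,b\rangle^2.$$

*Proof.* (a) There are at most $u2^q$ test points, and each error is Gaussian with variance at most $\tau^2v$. Apply the maximal inequality.

(b) Let $\hat\theta$ be the posterior mean. The maximal error on block $J$ is $\tau q^{-1/2}\sum_{i\in J}|\theta_i-\hat\theta_i|$. Average over the at most $2u/q$ blocks and use $\mathbb E|\theta_i-\hat\theta_i|=\sqrt{2/\pi}\,\gamma_i$.

(c) Let $e_i$ be the coordinate vector of $\theta_i$. By the Cauchy–Schwarz inequality, $1=\langle e_i,b\rangle^2\le(e_i^\top\Gamma_Se_i)(b^\top\Gamma_S^{-1}b)$. ∎

We will use (c) with vectors $b$ whose other $\theta$-coordinates are zero. When $\tau=\eta$, the test points then contribute to the right-hand side exactly
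$$m_i'=\frac1q\,\#\{\text{evaluations of test points of the block containing }i\}.$$
The sum $\sum_im_i'$ is at most the total number of evaluations of test points.

### B.2 Proof of Theorem 3 and Proposition 2

Take $u=n$. In addition to the test points, the domain has $n^2$ *anchors* with values
$$f(i,j)=\theta_i+\xi_{ij},\qquad1\le i,j\le n,$$
where the $\xi_{ij}$ are further independent standard Gaussian variables. Then $2^q\le N\le n^2+n2^q\le e^{3q}$. Since $q\le n$, this gives $q\log2\le s\le3q$. Predicting zero at all anchors has expected maximal error at most $C\sqrt{\log n}$.

*Proof of Theorem 3.* Set $\tau=\eta=(\log n/q)^{1/4}$. For each $i$, measure $n^{-1}\sum_jf(i,j)$. This estimates $\theta$ with error covariance $(\eta^2+1/n)I\preceq2\eta^2I$. By Lemma 5(a),
$$L_n\le C\sqrt{\log n}+C\eta^2\sqrt q\le C\sqrt{\log n}.$$

Now let $|S|\le rn$, and let $m_i$ be the number of distinct anchors $(i,j)$ in $S$. Take $b$ with $\theta_i$-coordinate $1$, with $\xi_{ij}$-coordinate $-1$ for each of these anchors, and with zeros elsewhere. Then $\langle\phi_x,b\rangle=0$ at every evaluated anchor, so $\gamma_i^{-2}\le1+m_i+m_i'$. Since $\sum_i(m_i+m_i')\le rn$, Jensen's inequality and Lemma 5(b) give
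$$R(S)\ge\tau\sqrt{\frac q{2\pi(1+r)}}.\tag{5}$$
Here $\tau\sqrt q=(q/\log n)^{1/4}\sqrt{\log n}$, and the theorem follows. ∎

*Proof of Proposition 2.* Set $\tau=1/2$ and $\eta=q^{-1/2}$. In each block, evaluate the $q$ test points given by the rows of a Hadamard matrix. These $n$ evaluations estimate $\theta$ with error covariance $4\eta^2I$. Hence $\mathrm{OPT}_n\le C\sqrt{\log n}$ by Lemma 5(a).

A test point has posterior variance at most $1/4$, whereas an anchor not yet evaluated has posterior variance at least $1$. So uncertainty sampling evaluates only anchors during its first $n^2$ rounds. The proof of (5) applies with no contribution from test points, and gives $R(S)\ge c\sqrt{q/r}$. ∎

### B.3 Proof of Theorem 2

Trevisan [12] proved that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Fix $\Delta=\Delta(B)$ such that approximation within $3B+1$ is NP-hard. In this subsection constants may depend on $B$.

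Consider such an instance, with universe $\{1,\dots,u\}$ and a family $\mathcal E$ of at most $u^\Delta$ distinct sets. Its optimum $K$ satisfies $u/\Delta\le K\le u$. We may assume that $u$ exceeds any fixed constant.

**The process.** Let $\Lambda=(j^{k-1})_{k\le\Delta,\,j\le2\Delta}$. Any $\Delta$ columns of $\Lambda$ form an invertible Vandermonde matrix. Let $\beta\ge1$ bound the squared operator norms of all their inverses.

For each $E\in\mathcal E$, introduce an independent vector $z_E\sim\mathcal N(0,I_{2\Delta})$, and assign distinct rows $h_{E,i}$ of $\Lambda$ to the elements $i\in E$. The domain consists of:

- the *keys* of each set $E$, whose values are the $2\Delta$ coordinates of $z_E$;
- the *anchors* $(E,i)$ for $i\in E$, with values $\theta_i+\langle h_{E,i},z_E\rangle$;
- the test points of Section B.1.

For an integer $t\ge1$ to be chosen, the parameters are
$$\ell=\lceil\sqrt{\log_2u}\,\rceil,\qquad q=t^4\ell^2,\qquad\tau=\eta=1/t,\qquad n=3\Delta K.$$
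All features are rational, and $q\le u$ for large $u$ with the choices of $t$ made below. Since $2^q\le u^{4t^4}$, for $u\ge6\Delta$ we have
$$N\le3\Delta u^\Delta+u^{1+4t^4}\le u^{\max\{\Delta+1,\,6t^4\}}.\tag{6}$$

**A cover gives a good design.** Evaluate all keys of the sets in an optimal cover. For each $i$, also evaluate one anchor $(E,i)$ with $E$ in the cover. This takes $2\Delta K+u\le n$ evaluations.

Estimate $\theta_i$ by subtracting from its observed anchor the combination $h_{E,i}$ of the observed keys. Only observation noise remains, so the error covariance is at most $(1+\|\Lambda\|^2)\eta^2I$. Predict zero at the keys and anchors, which have bounded variance. By Lemma 5(a),
$$\mathrm{OPT}_n\le C\sqrt{\log u}+C\eta^2\sqrt{q+\log u}\le C_1\ell.\tag{7}$$

**A good design gives a cover.** Let $|S|\le Bn$. Call a set *bought* if $S$ contains more than $\Delta$ of its distinct keys. At most $3BK$ sets are bought. Let $U$ be the set of elements that belong to no bought set. Adding one set for each element of $U$ produces a cover of size at most $3BK+|U|$.

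Suppose that $|U|>K$, and fix $i\in U$. Let $m_i$ be the number of distinct anchors $(E,i)$ in $S$. For each of them, at least $\Delta$ keys of $E$ are not evaluated. So there is a vector $b_E$ supported on these keys with
$$\|b_E\|^2\le\beta,\qquad\langle h_{E,i},b_E\rangle=-1,\qquad\langle h_{E,i'},b_E\rangle=0\quad(i'\in E\setminus\{i\}).$$
Let $b$ have $\theta_i$-coordinate $1$, have $z_E$-component $b_E$ for these $m_i$ sets, and be zero elsewhere. Then $\langle\phi_x,b\rangle=0$ at every evaluated key and anchor. Lemma 5(c) gives $\gamma_i^{-2}\le1+\beta m_i+m_i'$.

We have $\sum_{i\in U}(m_i+m_i')\le Bn\le3B\Delta|U|$ and $|U|\ge u/\Delta$. By Jensen's inequality and Lemma 5(b),
$$R(S)\ge\eta\sqrt{\frac q{2\pi}}\cdot\frac1{\Delta\sqrt{1+3B\Delta\beta}}=c_1t\ell.\tag{8}$$
The constants $C_1$ and $c_1$ do not depend on $t$.

By (7) and (8), every design with $|S|\le Bn$ and $R(S)<(c_1/C_1)\,t\,\mathrm{OPT}_n$ has $|U|\le K$. It therefore yields a cover of size at most $(3B+1)K$. The reduction does not need to know $K$: it tries every integer between $u/\Delta$ and $u$, and keeps the smallest cover obtained.

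**Choice of $t$.** For $a\ge a_B=\max\{\Delta+1,6\}$, take $t=\lfloor(a/6)^{1/4}\rfloor\ge a^{1/4}/4$. Every budget tried satisfies $n\ge u$, so (6) gives $N\le n^a$, and the reduction runs in polynomial time. The first claim follows with $c_B=c_1/(5C_1)$.

For the second claim, take $t=\ell^j$ for a fixed integer $j$. By (6), $\log N=O(\ell^{4j+2})$, so the reduction runs in quasi-polynomial time. Choose $j$ with $j/(4j+2)>1/4-\varepsilon$. Then $(\log N)^{1/4-\varepsilon}<(c_1/C_1)t$ for large $u$, which completes the proof. ∎

## C Proof of Proposition 1

### C.1 The first relaxation

The function $w(A)=\mathbb E\max_x|\langle\phi_x,Ag\rangle|$ is a norm on $D\times D$ matrices, because the $\phi_x$ span $\mathbb R^D$. Draw independent standard Gaussian vectors $g_1,\dots,g_J$ and define the seminorm
$$\hat w(A)=\frac1J\sum_{j=1}^J\max_x|\langle\phi_x,Ag_j\rangle|.$$
For fixed $A$, this is a Lipschitz function of the sample, with constant $J^{-1/2}\max_x\|A^\top\phi_x\|\le\sqrt{\pi/(2J)}\,w(A)$. Gaussian concentration gives
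$$\Pr\big[|\hat w(A)-w(A)|>w(A)/4\big]\le2e^{-J/(16\pi)}.$$

The unit sphere of $w$ has a $1/5$-net, for the norm $w$, with at most $11^{D^2}$ points. For $J=\lceil CD^2\rceil$, we have $3/4\le\hat w\le5/4$ on this net with probability at least $19/20$. On that event, the maximum $\omega$ of $\hat w$ on the sphere satisfies $\omega\le5/4+\omega/5$, and its minimum is at least $3/4-\omega/5$. Hence
$$\tfrac7{16}\,w\le\hat w\le\tfrac{25}{16}\,w.$$

Among symmetric matrices, $\mathcal A$ contains the Frobenius ball of radius $1/(2D)$ around $(1-\frac1{2D})I$, and lies in the ball of radius $\sqrt D$ around zero. On $\mathcal A$ we have $0\le\hat w\le C\sigma\sqrt{\log N}$. The ellipsoid method [10] thus minimizes the explicit convex function $\hat w$ over $\mathcal A$ to additive accuracy $\eta_r$ in the stated time. Its output satisfies
$$w(A)\le\tfrac{25}7\min_{\mathcal A}w+\tfrac{16}7\eta_r\le4\min_{\mathcal A}w+3\eta_r.$$

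### C.2 The second relaxation

Stochastic first-order methods for Gaussian width objectives are used in [11, 23]. We give a direct argument with the relative accuracy needed here.

Fix $p,p'\in\mathcal P$. Choose an invertible matrix $T$ with $T^\top M_pT=I$ and $T^\top M_{p'}T=\operatorname{diag}(t_j)$. Then $Z=Tg$ has covariance $M_p^{-1}$, and $T\operatorname{diag}(t_j^{-1/2})g$ has covariance $M_{p'}^{-1}$.

Let $\zeta\in\{\pm\phi_x\}$ maximize $\langle\zeta,Z\rangle$. The vector $T^\top\zeta$ is a subgradient at $g$ of the convex function $\psi(g)=\max_x|\langle\phi_x,Tg\rangle|$. Set $c_j=\mathbb E[(T^\top\zeta)_jg_j]$. Then $\sum_jc_j=F(p)$. The subgradient inequality and Jensen's inequality give
$$c_j\ge\mathbb E\psi(g)-\mathbb E\psi(g-g_je_j)\ge0.$$
Using $t^{-1/2}\ge1-(t-1)/2$, we obtain
$$F(p')\ge\sum_jt_j^{-1/2}c_j\ge F(p)-\frac12\sum_j(t_j-1)c_j=F(p)-\frac12\mathbb E\big[\zeta^\top M_p^{-1}(M_{p'}-M_p)Z\big].$$
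The last expression is affine in $p'$, since the law of $(\zeta,Z)$ depends only on $p$. So $F$ is convex, and an unbiased subgradient at $p$ is the vector $\chi$ with entries
$$\chi_x=-\frac n{2\eta^2}\,(\zeta^\top M_p^{-1}\phi_x)\,\langle\phi_x,Z\rangle.$$

Write $\sigma_p^2=\max_x\phi_x^\top M_p^{-1}\phi_x$, and let $\sigma_0$ be the value of $\sigma_p$ at the uniform distribution. On $\mathcal P$ we have
$$\sigma_0^2/N\le\sigma_p^2\le2\sigma_0^2,\qquad\frac n{\eta^2}\phi_x^\top M_p^{-1}\phi_x\le\frac1{p_x}\le2N.$$
The Cauchy–Schwarz inequality now gives $\mathbb E\chi_x^2\le N^2\sigma_p^2$, so $\mathbb E\|\chi\|^2\le2N^3\sigma_0^2$. The maximal inequality gives $\min_{\mathcal P}F\ge\sigma_0\sqrt{2/(\pi N)}$.

Consider a convex set of diameter $\delta$, and unbiased subgradients with second moment at most $\nu^2$. After $J$ projected stochastic subgradient steps of size $\delta/(\nu\sqrt J)$, the averaged iterate has expected suboptimality at most $\delta\nu/\sqrt J$ [17]. Here we may take $\delta=\sqrt2$ and the computable value $\nu=\sqrt{2N^3}\,\sigma_0$. The expected suboptimality is then at most $3N^2J^{-1/2}\min_{\mathcal P}F$.

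For $J=3600N^4$, Markov's inequality gives $F(p)\le2\min_{\mathcal P}F$ with probability at least $19/20$. Together with Section C.1, this proves Proposition 1. ∎
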